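# When Negative and Positive Feedback Both Stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger, Ilchmann and Ryan recently exhibited a scalar system, with an oscillatory input nonlinearity, that is driven to zero both by a time-varying feedback and by its negative. We ask when a system that is *affine* in the input is globally asymptotically stabilized both by a continuous, static, *time-invariant* state feedback and by its negative. For smooth systems whose input matrix has full column rank, we reduce the question to the set of states that can be held at rest. For smooth, globally feedback linearizable systems, we answer it completely. With one input, a sign condition on the drift decides. With an odd number $m\ge3$ of inputs, the criterion is that some path of rest states joins the origin to infinity without meeting a nonzero equilibrium of the drift. With an even number of inputs, such a feedback exists unless the system is of first order and its drift vanishes identically near the origin or near infinity. For linear systems, whenever such a feedback exists, it can be chosen globally Lipschitz with both loops exponentially stable.

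## 1. Nonlinear multivariable system

We study systems with state $x(t)\in\mathbb R^n$ and input $u(t)\in\mathbb R^m$,
$$\dot x=f(x)+g(x)u, \tag{1.1}$$
where $f$ and $g$ are smooth, $f(0)=0$, and $g(x)$ has rank $m$ for all $x$. A *feedback* is a continuous map $h:\mathbb R^n\to\mathbb R^m$ with $h(0)=0$. It is a *stabilizer* if the origin is globally asymptotically stable for $\dot x=f(x)+g(x)h(x)$. Where solutions are not unique, this refers to all of them.

**Definition 1.1.** A feedback $h$ is a *bipolar stabilizer* if both $h$ and $-h$ are stabilizers.

The scalar system $\dot x=f(x)+u$ has a bipolar stabilizer only if it needs no control at all: adding the inequalities $x(f(x)\pm h(x))<0$ gives $xf(x)<0$ for $x\ne0$. This is the familiar dichotomy between negative and positive feedback. The counterexample in [1] escapes it by means of a non-affine plant and a time-dependent feedback. Our aim is to find exactly where the dichotomy holds when neither device is available.

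We do so for *globally feedback linearizable* systems, that is, those which a global diffeomorphism fixing the origin brings to the form
$$y_j^{(r_j)}=\phi_j(x)+\big(\Gamma(x)u\big)_j,\qquad j=1,\dots,m. \tag{1.2}$$
Here $r_j\ge1$, $n=r_1+\dots+r_m$, and $x=(y,z)$, where $z$ lists the derivatives $y_j^{(i)}$ with $1\le i<r_j$. The maps $\phi$ and $\Gamma$ are smooth, $\phi(0)=0$, and every $\Gamma(x)$ is invertible. Put
$$\lambda(y):=\phi(y,0),\qquad \mathcal O:=\{y\in\mathbb R^m\mid\lambda(y)\ne0\}.$$
Thus $\mathcal O$ consists of the positions at which the uncontrolled system cannot rest. A *path from $0$ to $\infty$* is a continuous map $\gamma:\mathbb R\to\mathbb R^m$ with $\gamma(s)\to0$ as $s\to-\infty$ and $|\gamma(s)|\to\infty$ as $s\to+\infty$.

**Theorem 1.2.** *System (1.2) has a bipolar stabilizer if, and only if, one of the following holds:*

1. *$m=1$ and $y\lambda(y)<0$ for all $y\neq0$;*
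2. *$m\ge3$ is odd and $\mathcal O$ contains a path from $0$ to $\infty$;*
3. *$m$ is even, $n=m$, and $\mathcal O$ is unbounded and has $0$ in its closure;*
4. *$m$ is even and $n>m$.*

*The bipolar stabilizer can then be chosen smooth away from the origin.*

For instance, the point mass $\ddot y=u$ has a bipolar stabilizer in the plane, but has none on the line or in three-space. The proof occupies Sections 2–4. Linear systems are treated in Section 5.

Write $\mathbb R^n_*:=\mathbb R^n\setminus\{0\}$. Supports are taken relative to this set. A *Lyapunov function* for a vector field $X$ on $\mathbb R^n_*$ is a continuous, proper, positive definite function $V:\mathbb R^n\to\mathbb R$ that is smooth on $\mathbb R^n_*$ and satisfies $dV\,X<0$ there. Besides standard differential topology [7], we use three published results.

* **(K)** [10] A continuous vector field vanishing at $0$ is globally asymptotically stable if, and only if, it has a Lyapunov function.
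* **(I)** [9, §52] An asymptotically stable zero of a continuous vector field on $\mathbb R^n$ has index $(-1)^n$.
* **(P)** [12] Let $O$ be a manifold without boundary and without compact components. Every nowhere-zero 1-form on $O$ is homotopic, through such forms, to the differential of a function. Two functions without critical points whose differentials are homotopic in this sense are joined by a homotopy of functions without critical points.

To obtain exponential stability we keep track of a symmetry. A vector field or feedback is *self-similar* if $X(2x)=2X(x)$, and a Lyapunov function is *self-similar* if $V(2x)=4V(x)$. A function is *invariant* if it is unchanged by $x\mapsto2x$. The quotient of $\mathbb R^n_*$ by this map is a compact manifold, so smoothing and partitions of unity can be made to respect the symmetry.

A self-similar feedback that is smooth on $\mathbb R^n_*$ has bounded derivative, and so is globally Lipschitz. If a continuous field $X$ and its Lyapunov function $V$ are self-similar, then there are $c,C>0$ with
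$$c|x|^2\le V(x)\le C|x|^2,\qquad |dV(x)|\le C|x|,\qquad dV(x)X(x)\le-c|x|^2. \tag{1.3}$$
In particular, $X$ is globally exponentially stable.

## 2. Feedback system

The states at which (1.1) can be held at rest form the closed set
$$E:=\{x\mid f(x)\in\operatorname{im}g(x)\}.$$
We show that polarity matters only on $E$. Elsewhere the state keeps moving, so a feedback that oscillates rapidly in space acts as a dither signal. The average effect of this dither can be made the same for both polarities.

**Proposition 2.1.** *Let $F_+,F_-,b$ be smooth vector fields on $\mathbb R^n_*$. Let $\chi:\mathbb R^n_*\to[0,1]$ be smooth with support $S$, and let $L\ge1$ be a continuous function on a neighbourhood of $S$. Assume that the fields $X^0_\pm:=F_\pm+\chi^2b$ have Lyapunov functions $V^0_\pm$, and that for each $x\in S$ there is a row vector $\xi$ with*
$$\xi b(x)=-1,\qquad 0<\xi X^0_\pm(x)<L(x). \tag{2.1}$$
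*Then there is a smooth function $w:\mathbb R^n_*\to\mathbb R$, zero off $S$ and with $|w|\le9^{n+1}L$ on $S$, such that both $F_++wb$ and $F_--wb$ have Lyapunov functions.*

*If $F_\pm,b,V^0_\pm$ are self-similar and $\chi,L$ are invariant, then $w$ can be chosen invariant and the new Lyapunov functions self-similar.*

*Proof.* *Step 1: localization.* A vector $\xi$ as in (2.1), divided by $|\xi b(\cdot)|$, satisfies (2.1) at nearby points, and these conditions are convex in $\xi$. A partition of unity therefore gives a smooth field $\Xi$ of row vectors satisfying (2.1) on an open set $\Omega\supset S$. On $\Omega$ define positive continuous functions by
$$\ell_0:=\min_\pm\Xi X_\pm^0,\quad L_0:=L,\qquad \ell_{i+1}:=\frac{\ell_i^2}{16(L_i+3)},\quad L_{i+1}:=2L_i+7.$$
The $\ell_i$ decrease, the $L_i$ increase, and $L_i\le9^iL$. Put $\delta:=\min\{1,\ell_{n+1}/2\}$.

Each $x_0\in S$ lies in a ball in $\Omega$ on which the constant vector $\xi=\Xi(x_0)$ satisfies
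$$\xi b<0,\qquad\Big|\frac{\xi X^0_\pm}{|\xi b|}-\Xi X^0_\pm\Big|<\delta. \tag{2.2}$$
The difference in (2.2) does not change if a multiple of $b$ is added to $X_\pm^0$. Since $\mathbb R^n_*$ has covering dimension $n$, we can write $\chi^2=\sum_{j\ge1}\pi_j^2$, where each $\pi_j$ is smooth with compact support in one of these balls, the supports are locally finite, and no point lies in more than $n+1$ of them.

We remove the terms $\pi_j^2$ one at a time, starting from $w=0$. Suppose that, before the $j$-th removal, the fields
$$X_\pm=F_\pm+\Big(\sum_{k\ge j}\pi_k^2\pm w\Big)b$$
have Lyapunov functions $V_\pm$, and that
$$\ell_i\le\Xi X_\pm\le L_i \tag{2.3}$$
at each point of $S$ lying in exactly $i$ of the earlier supports. This holds for $j=1$.

*Step 2: one removal.* Let $\xi$ be the vector belonging to $\pi_j$, and put $\sigma:=\pi_j^2\le1$ and $a_\pm:=\xi X_\pm/|\xi b|$. On $\operatorname{supp}\pi_j$ we have $i\le n$, and (2.2), (2.3) give $\ell_i/2\le a_\pm\le L_i+1$. Near this support define the smooth functions
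$$q:=\frac{a_+-a_-}{a_++a_-+2\sigma}\in(-1,1),\qquad p_\pm:=a_\pm+\sigma(1\mp q),$$
$$\alpha:=\pi_j\sqrt{(1-q)\big(2a_++\sigma(1-q)\big)}.$$
Direct calculation gives $p_+^2-a_+^2=\alpha^2$ and $p_+^2-p_-^2=a_+^2-a_-^2$. Hence
$$p_\pm^2-\alpha^2=a_\pm^2. \tag{2.4}$$
For $\tau\in\mathbb R$ put $\nu_\pm(x,\tau):=-\sigma\pm(\sigma q+\alpha\cos\tau)$. Then $a_\pm-\nu_\pm=p_\pm\mp\alpha\cos\tau$. By (2.4) and $p_\pm\le L_i+3$,
$$2\ell_{i+1}\le\frac{a_\pm^2}{2p_\pm}\le a_\pm-\nu_\pm\le2p_\pm\le L_{i+1}-1. \tag{2.5}$$

For $\varepsilon>0$, add $\sigma q+\alpha\cos(\xi x/\varepsilon)$ to $w$ and delete the term $\pi_j^2$. The new fields are
$$\tilde X_\pm(x)=X_\pm(x)+\nu_\pm(x,\xi x/\varepsilon)\,b(x).$$
They satisfy $\xi\tilde X_\pm=|\xi b|(a_\pm-\nu_\pm)$. By (2.2) and (2.5), they obey (2.3) on $\operatorname{supp}\pi_j$ with $i+1$ in place of $i$, whatever the value of $\varepsilon$.

The mean of $1/(p_\pm\mp\alpha\cos\tau)$ over a period is $(p_\pm^2-\alpha^2)^{-1/2}=1/a_\pm$. Therefore $\nu_\pm/(a_\pm-\nu_\pm)=a_\pm/(a_\pm-\nu_\pm)-1$ has mean zero. It follows that
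$$Q_\pm(x,\tau):=-\frac{dV_\pm\,b}{|\xi b|}\int_0^\tau\frac{\nu_\pm(x,\theta)}{a_\pm-\nu_\pm(x,\theta)}\,d\theta$$
is periodic in $\tau$. It is also smooth, and it vanishes for $x\notin\operatorname{supp}\pi_j$. For $\tilde V_\pm(x):=V_\pm(x)+\varepsilon Q_\pm(x,\xi x/\varepsilon)$ we obtain
$$\begin{aligned}
d\tilde V_\pm\tilde X_\pm&=dV_\pm X_\pm+\nu_\pm\,dV_\pm b+(\partial_\tau Q_\pm)\,\xi\tilde X_\pm+\varepsilon\,(\partial_xQ_\pm)\tilde X_\pm\\
&=dV_\pm X_\pm+\varepsilon\,(\partial_xQ_\pm)\tilde X_\pm .
\end{aligned}$$
The last term is $O(\varepsilon)$ on the compact set $\operatorname{supp}\pi_j$ and zero elsewhere. Choose $\varepsilon$ so small that $d\tilde V_\pm\tilde X_\pm<0$ and $|\tilde V_\pm-V_\pm|\le2^{-j-1}V^0_\pm$. This completes the induction.

*Step 3: the limit.* Near each point of $\mathbb R^n_*$ only finitely many changes occur. The limiting functions $w$ and $V_\pm$ are thus smooth there, and $dV_\pm(F_\pm\pm wb)<0$. Moreover $\frac12V_\pm^0\le V_\pm\le\frac32V_\pm^0$, so the $V_\pm$ are Lyapunov functions.

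On $S$, both $\Xi X^0_\pm$ and $\Xi(F_\pm\pm wb)=\Xi X_\pm^0+\chi^2\mp w$ lie in $(0,L_{n+1}]$. Hence $|\chi^2\mp w|\le L_{n+1}$ for both signs, and $|w|\le L_{n+1}\le 9^{n+1}L$.

In the self-similar case, choose $\Xi$ with $\Xi(2x)=\frac12\Xi(x)$ and take a finite partition on the compact quotient. Use balls so small that their dilates by powers of $2$ are disjoint. Carry out each removal in one ball, and copy it to the dilates by $w(2x)=w(x)$ and $\tilde V_\pm(2x)=4\tilde V_\pm(x)$. ∎

**Theorem 2.2.** *System (1.1) has a bipolar stabilizer if, and only if, it has two stabilizers $k_+,k_-$ with*
$$k_++k_-=0\quad\text{on }E.$$
*The bipolar stabilizer can then be chosen smooth on $\mathbb R^n_*$. If (1.1) is linear and the $k_\pm$ are self-similar with self-similar Lyapunov functions, then the bipolar stabilizer and its two Lyapunov functions can also be chosen self-similar.*

*Proof.* For necessity, take $k_\pm=\pm h$.

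Conversely, let $V_\pm$ be Lyapunov functions for $f+gk_\pm$. Choose a smooth function $\delta$ on $\mathbb R^n_*$, with $0<\delta(x)\le|x|$, such that the inequalities $dV_\pm(f+gk_\pm)<0$ survive any change of $k_\pm(x)$ by at most $5\delta(x)$. Let $s$ and $d$ be smooth maps on $\mathbb R^n_*$ within $\delta$ of $\frac12(k_++k_-)$ and $\frac12(k_+-k_-)$, respectively. Put $\chi:=\chi_0(|s|/\delta)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals $0$ on $(-\infty,2]$ and equals $1$ on $[3,\infty)$.

Then $|\chi^2s\pm d-k_\pm|\le5\delta$. Hence $V_\pm$ is a Lyapunov function for $X^0_\pm=F_\pm+\chi^2b$, where
$$F_\pm:=f\pm gd,\qquad b:=gs.$$

Let $x\in\operatorname{supp}\chi$. Then $|s(x)|\ge2\delta(x)$, so $x\notin E$. The vector $f(x)$ and the columns of $g(x)$ are therefore independent, and there is a row vector $\xi$ such that, at $x$,
$$\xi g=-s^\top/|s|^2,\qquad \xi f=2+|d|/|s|.$$
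It satisfies (2.1) with $L=3+2|d|/|s|$. Let $w$ be given by Proposition 2.1, and put $h:=d+ws$. The fields $f\pm gh=F_\pm\pm wb$ have Lyapunov functions, and
$$|h|\le|d|+9^{n+1}(3|s|+2|d|)\to0\quad\text{as }x\to0.$$
With $h(0):=0$, this is a bipolar stabilizer. In the self-similar case, take $\delta$ proportional to $|x|$ and take $s,d$ self-similar. ∎

## 3. First-order systems

For the system
$$\dot y=\lambda(y)+u,\qquad y\in\mathbb R^m,\quad m\ge2, \tag{3.1}$$
we have $E=\mathbb R^m$, so Theorem 2.2 gives no information. Instead we tilt one Lyapunov function in two opposite ways. The feedback then decreases both tilted functions, one for each polarity, except where their level sets are tangent. The task is to confine these tangencies to a region in which the drift points inwards.

Identify $\mathbb R^m_*$ with $\mathbb R\times\mathbb S$, where $\mathbb S$ is the unit sphere, through $\rho=\ln|y|$ and $\omega=y/|y|$. The sets $\{\rho\}\times\mathbb S$ are called *spheres*, and $\nabla_{\mathbb S}$ denotes the gradient in $\omega$. An open set $G\subset\mathbb R\times\mathbb S$ is *admissible* if

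* it meets every sphere, and
* some open neighbourhood of its complement carries a continuous nowhere-zero vector field tangent to the spheres.

**Proposition 3.1.** *If $G$ is admissible, then there is a smooth function $W$ on $\mathbb R\times\mathbb S$ with $|W|\le1$, $|\partial_\rho W|\le\frac12$, and $\nabla_{\mathbb S}W\ne0$ outside $G$.*

*Proof.* Let $C$ be the complement of $G$, and let $U\supset C$ be the neighbourhood in the definition. Denote their slices by $C_\rho,U_\rho\subset\mathbb S$, and regard the vector field as a continuous family of nowhere-zero 1-forms $\beta_\rho$ on $U_\rho$.

For each $\rho_0$ there is an open set $O\ne\mathbb S$ with $C_{\rho_0}\subset O$ and $\overline O\subset U_{\rho_0}$. By compactness, both inclusions persist for $\rho$ near $\rho_0$. We can thus divide $\mathbb R$ into intervals $[\rho_j,\rho_{j+1}]$, $j\in\mathbb Z$, and find open sets $O_j\neq\mathbb S$ with
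$$C_\rho\subset O_j\subset U_\rho\qquad\text{for all }\rho\in[\rho_j,\rho_{j+1}].$$

A proper open subset of $\mathbb S$ has no compact component. By (P), there are functions $W_j$ on $O_j$, without critical points, such that $dW_j$ is homotopic to $\beta_{\rho_j}$ and hence to $\beta_{\rho_{j+1}}$. On $O_{j-1}\cap O_j$, both $dW_{j-1}$ and $dW_j$ are homotopic to $\beta_{\rho_j}$. By (P) again, $W_{j-1}$ and $W_j$ are joined there by a homotopy without critical points. On a relatively compact neighbourhood of $C_{\rho_j}$ we may take this homotopy to be smooth and stationary near its ends.

Run the homotopy while $\rho$ crosses an interval about $\rho_j$, so short that $C_\rho$ stays in that neighbourhood, and use the functions $W_j$ between these intervals. This defines a smooth function near $C$ with nonzero spherical gradient. A cut-off extends it to $\mathbb R\times\mathbb S$.

Finally, multiply by a function $\epsilon(\rho)>0$. A partition of unity with small positive coefficients makes $\epsilon+|\epsilon'|$ smaller than any prescribed positive continuous function, which gives the two bounds. ∎

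A diffeomorphism $\Phi$ of $\mathbb R^m_*$ *preserves the ends* if $\Phi(y)\to0$ as $y\to0$ and $|\Phi(y)|\to\infty$ as $|y|\to\infty$.

**Proposition 3.2.** *Under condition 2 or condition 3 of Theorem 1.2, there is an end-preserving diffeomorphism $\Phi$ of $\mathbb R^m_*$ such that $G:=\{d\rho\,(\Phi_*\lambda)<0\}$ is admissible.*

*Proof.* *Even $m$.* The sphere $\mathbb S$ has odd dimension and so carries a nowhere-zero vector field. It suffices to make $G$ meet every sphere.

By condition 3, after a reparametrization of $\rho$ we may assume that $\mathcal O$ contains a point at every integer height $\rho=j$. Through this point choose a short embedded orbit arc of $-\lambda$ inside the shell $|\rho-j|<\frac12$. Fix three distinct points $\omega_0,\omega_1,\omega_2\in\mathbb S$. Each shell is connected and has dimension at least two. By the disc theorem [7, Ch. 8], a diffeomorphism with compact support in the shell carries the arc onto
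$$[j-\tfrac14,j+\tfrac14]\times\{\omega_{j\bmod3}\},$$
oriented by increasing $\rho$. Apply all these diffeomorphisms.

For $i=0,1,2$, let $\psi_i$ be an increasing diffeomorphism of $\mathbb R$, at bounded distance from the identity, that maps $[j-\frac14,j+\frac14]$ onto $[j-1,j+1]$ for all $j\equiv i\pmod 3$. Let $(\beta_i)$ be a smooth partition of unity on $\mathbb S$ with $\beta_i(\omega_i)=1$. Now apply the diffeomorphism
$$(\rho,\omega)\mapsto\Big(\sum_i\beta_i(\omega)\psi_i(\rho),\ \omega\Big).$$
The resulting arcs lie in $G$, and every sphere meets one of them.

*Odd $m\ge3$.* The given path is a proper map into $\mathbb R^m_*$. By general position we may replace it by a smooth proper embedding $\gamma$, still a path from $0$ to $\infty$ in $\mathcal O$, with $\gamma'$ and $\lambda(\gamma)$ everywhere independent. Here we use that dependence has codimension $m-1\ge2$. For the same reason, a small perturbation of $-\gamma$ is a smooth field $e$ along $\gamma$ that is independent of $\gamma'$ and satisfies $\langle e,\gamma\rangle<0$.

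Complete $(\gamma',\lambda(\gamma))$ and $(\gamma',e)$ to smooth, positively oriented frames, and let $R(s)$ map the first frame to the second. The matrices of positive determinant fixing a given nonzero vector form a connected group, and $\mathbb R$ is contractible. Hence there is a smooth family of invertible matrices $R_\tau(s)$, $\tau\in[0,1]$, with $R_0=I$, $R_1=R$ and $R_\tau\gamma'=\gamma'$. In a tubular neighbourhood of $\gamma$ define
$$Y_\tau(\gamma(s)+\nu):=(\partial_\tau R_\tau)(s)R_\tau(s)^{-1}\nu,\qquad \nu\perp\gamma'(s).$$
Cut this field off in a neighbourhood of $\gamma$ so thin that $|Y_\tau(y)|\le|y|$ everywhere. It vanishes on $\gamma$ and has derivative $(\partial_\tau R_\tau)R_\tau^{-1}$ there. Its time-one map $\Phi$ therefore preserves the ends, fixes $\gamma$ pointwise, and has $D\Phi=R$ along $\gamma$. Thus $\Phi_*\lambda=e$ on $\gamma$. Consequently $G$ contains $\gamma$ and meets every sphere.

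Let $N\cong\mathbb R\times D^{m-1}$ be a tubular neighbourhood of $\gamma$ that is contained in $G$ and closed in $\mathbb R^m_*$. Project $N$ to $D^{m-1}/\partial D^{m-1}\cong\mathbb S$, and send its complement to the base point. The degree of this map on a sphere is the intersection number of $\gamma$ with that sphere, which is $1$ for a suitable orientation. By Hopf's theorem, the map is homotopic to $y\mapsto y/|y|$.

The latter map is therefore null-homotopic on the complement of $N$. So the bundle tangent to the spheres, which is the pull-back of $T\mathbb S$, is trivial on that open set and has a nowhere-zero section there. Hence $G$ is admissible. ∎

**Proposition 3.3.** *Under condition 2 or condition 3 of Theorem 1.2, system (3.1) has a bipolar stabilizer.*

*Proof.* *Step 1: a solution away from the origin.* Take $\Phi$ and $G$ from Proposition 3.2 and $W$ from Proposition 3.1, and write $\tilde\lambda:=\Phi_*\lambda$. For a function $c\ge0$,
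$$d(\rho\pm W)\big(\tilde\lambda\mp c\nabla_{\mathbb S}W\big)=d(\rho\pm W)\tilde\lambda-c|\nabla_{\mathbb S}W|^2 .$$
A point with $\nabla_{\mathbb S}W=0$ lies in $G$, and there the right-hand side equals $(1\pm\partial_\rho W)\,d\rho\,\tilde\lambda<0$. Thus, near every point, both expressions are negative for all sufficiently large constants $c$. A partition of unity gives a smooth $c$ for which they are negative everywhere.

Pull $-c\nabla_{\mathbb S}W$ and $\exp(\rho\pm W)$ back by $\Phi$. We obtain a smooth field $h_0$ on $\mathbb R^m_*$ and Lyapunov functions $V_\pm$ for $\lambda\pm h_0$. However, $h_0$ may be unbounded near the origin.

*Step 2: continuity at the origin.* Put $\ell:=(|\lambda|^2+|y|^2)^{1/2}$. Choose a smooth $\psi:[0,\infty)\to[0,1)$ that vanishes on $[0,1]$ and satisfies $1\le t(1-\psi(t)^2)\le2$ for $t\ge1$. Define
$$\chi_1:=\psi(|h_0|/\ell),\qquad d:=(1-\chi_1^2)h_0 .$$
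Then $|d|\le2\ell$, and $V_\pm$ decreases strictly along
$$\lambda\pm d-\chi_1^2\lambda=(1-\chi_1^2)(\lambda\pm h_0).$$

Let $D\subset\mathbb R^m_*$ be the closed set on which $\lambda$ and $h_0$ are dependent. At every point, either $d=h_0$ or $|\lambda|<|d|\le|h_0|$. On $D$, therefore, $\lambda\pm d$ is a positive multiple of $\lambda\pm h_0$. So $dV_\pm(\lambda\pm d)<0$ on an open neighbourhood $D'$ of $D$.

Let $\chi_2:\mathbb R^m_*\to[0,1]$ be smooth, equal to $1$ off $D'$, with support disjoint from $D$. Put $\chi:=\chi_1\chi_2$. By convexity, $V_\pm$ is a Lyapunov function for $X^0_\pm=F_\pm+\chi^2b$, where $F_\pm:=\lambda\pm d$ and $b:=-\lambda$.

At each point of $\operatorname{supp}\chi$ the vectors $\lambda$ and $d$ are independent, so there is a row vector $\xi$ with $\xi\lambda=1$ and $\xi d=0$. Then $\xi X_\pm^0=1-\chi^2\in(0,1]$, and (2.1) holds with $L=2$. Proposition 2.1 gives a bounded $w$ such that both fields $\lambda\pm h$, with $h:=d-w\lambda$, have Lyapunov functions. Since $|h|$ is at most a constant multiple of $\ell$, it tends to zero at the origin. ∎

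## 4. Systems of arbitrary order

The substitution $h\mapsto\Gamma h$ is a bijection of feedbacks that commutes with a change of sign. We may therefore assume $\Gamma=I$ in (1.2). Write $y^{(r)}$ for the vector of highest derivatives, and note that $E=\{z=0\}$.

**Proposition 4.1.** *If $\eta$ is a bipolar stabilizer for $\dot y=\lambda(y)+u$, then (1.2) has stabilizers $k_\pm$ with $k_\pm(y,0)=\pm\eta(y)$. If $\phi$ is linear and $\eta$ is self-similar with self-similar Lyapunov functions, then the same is true of $k_\pm$.*

*Proof.* Put $\mu_\pm:=\lambda\pm\eta$ and $v_j:=(1+\frac{d}{dt})^{r_j-1}y_j$. Then $v$ is a linear function of $x$, it equals $y$ on $E$, and $\dot v=y^{(r)}+Nz$ for a constant matrix $N$. Complete $v$ to linear coordinates $(v,\zeta)$, where $\zeta$ lists $(1+\frac d{dt})^iy_j$ for $0\le i<r_j-1$. The feedback
$$k_\pm(x):=\mu_\pm(v)-Nz-\phi(x)$$
equals $\pm\eta(y)$ on $E$. It produces the cascade
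$$\dot v=\mu_\pm(v),\qquad \dot\zeta=Z\zeta+Z'v,$$
in which all eigenvalues of $Z$ equal $-1$. This cascade is globally asymptotically stable.

In the self-similar case, let $U_\pm$ be the Lyapunov functions for $\mu_\pm$, and let $P$ solve $Z^\top P+PZ=-I$. By (1.3), for large $C$ the self-similar $C^1$ function $CU_\pm(v)+\zeta^\top P\zeta$ has negative definite derivative along the cascade. A smooth self-similar $C^1$ approximation on $\mathbb R^n_*$ is the required Lyapunov function. ∎

**Proposition 4.2.** *If $m$ is even and $n>m$, then (1.2) has stabilizers $k_\pm$ with $k_++k_-=0$ on $E$. If $\phi$ is linear, they can be chosen self-similar with quadratic Lyapunov functions.*

*Proof.* Number the outputs so that $r_1\ge2$. Choose $H\in\mathbb R^{m\times m}$ with $\det H>0$ and $(e_1^\top,H)$ observable. Since $m$ is even, $-H$ has the same two properties. For $M=\pm H$ and $a\in\mathbb R^m$, put
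$$P_0(s):=sI+M+s(se_1+a)e_1^\top .$$
Its determinant is
$$\det P_0(s)=\det(sI+M)+s\,e_1^\top\operatorname{adj}(sI+M)(se_1+a).$$
By observability, $a\mapsto e_1^\top\operatorname{adj}(sI+M)a$ is injective, and hence maps onto the polynomials of degree less than $m$. So $\det P_0$ can be made any monic polynomial of degree $m+1$ with constant term $\det M>0$. Choose $a$ to make it Hurwitz, and put
$$P(s):=P_0(s)\operatorname{diag}\big((1+s)^{r_1-2},(1+s)^{r_2-1},\dots,(1+s)^{r_m-1}\big).$$
The $j$-th column of $P$ is $s^{r_j}e_j$ plus terms of lower degree, $P(0)=M$, and $\det P$ is Hurwitz. Thus $P(\frac d{dt})y=0$ is an exponentially stable system of the form
$$y^{(r)}=K_\pm x,\qquad\text{with}\quad K_\pm(y,0)=\mp Hy.$$

Let $V_\pm$ be quadratic Lyapunov functions for these two systems. At $(y,0)\in E$, their derivatives along (1.2) have the form $\langle T_\pm y,y^{(r)}\rangle$ with constant matrices $T_\pm$. In particular, $\langle T_\pm y,\mp Hy\rangle\le-c|y|^2$ for some $c>0$. For large $C$, the continuous map
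$$\eta(y):=-\big(1+C|\lambda(y)|/|y|\big)Hy,\qquad\eta(0):=0,$$
satisfies $\langle T_\pm y,\lambda(y)\pm\eta(y)\rangle<0$ for $y\ne0$. Hence the input $\pm\eta(y)$ strictly decreases $V_\pm$ on an open neighbourhood of $E\setminus\{0\}$.

Let $\beta:\mathbb R^n_*\to[0,1]$ be continuous, supported in that neighbourhood, and equal to $1$ on $E\setminus\{0\}$. By convexity,
$$k_\pm(x):=\pm\beta(x)\eta(y)+(1-\beta(x))\big(K_\pm x-\phi(x)\big),\qquad k_\pm(0):=0,$$
are stabilizers with Lyapunov functions $V_\pm$. If $\phi$ is linear, take $\beta$ invariant. ∎

*Proof of Theorem 1.2.* *Sufficiency.* Under condition 1, $\eta=0$ is a bipolar stabilizer for $\dot y=\lambda(y)+u$. Under condition 2 or 3, Proposition 3.3 provides one. In these cases apply Proposition 4.1, and under condition 4 apply Proposition 4.2. Theorem 2.2 then gives a bipolar stabilizer that is smooth on $\mathbb R^n_*$.

*Necessity.* Let $k$ be any stabilizer, and put $\kappa:=\phi+k$ and $\mu(y):=\kappa(y,0)$. Up to a fixed permutation of components, the closed-loop field is $(\kappa(y,z),z)$. Hence $\mu(y)\ne0$ for $y\ne0$. The homotopy $(\kappa(y,tz),z)$, $t\in[0,1]$, shows that the index of the closed loop is the index of $\mu$ times the sign of the permutation.

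By (I), the index of $\mu$ is therefore the same for all stabilizers. The stabilizer $k=-v-Nz-\phi$, in the notation of Proposition 4.1, has $\mu(y)=-y$. So this index is $(-1)^m$.

Now let $h$ be a bipolar stabilizer and $\eta(y):=h(y,0)$. We have shown that
$$\mu_\pm:=\lambda\pm\eta\quad\text{vanish only at $0$ and have index }(-1)^m. \tag{4.1}$$

If $m=1$, then (4.1) says that $y\mu_\pm(y)<0$ for $y\ne0$. Adding these inequalities gives condition 1.

Let $m\ge3$ be odd. The homotopy $\Psi(y,t):=\eta(y)+t\lambda(y)$, $t\in[-1,1]$, joins $-\mu_-$, of index $+1$, to $\mu_+$, of index $-1$. On $\mathbb R^m_*\times[-1,1]$ choose a smooth map $\tilde\Psi$ that has $0$ as a regular value and satisfies
$$|\tilde\Psi(y,t)-\Psi(y,t)|<\min_\pm|\mu_\pm(y)|.$$
If $t=\pm1$ or $\lambda(y)=0$, then $|\Psi(y,t)|$ is one of the numbers $|\mu_\pm(y)|$, so $\tilde\Psi(y,t)\ne0$. The zero set of $\tilde\Psi$ is thus a one-dimensional manifold without boundary, closed in $\mathbb R^m_*\times[-1,1]$ and contained in $\mathcal O\times(-1,1)$.

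Its intersection number with $\mathbb S\times[-1,1]$ is, up to sign, the difference of the two indices, and so is nonzero. Each component is a circle or a line, and along each end of a line either $y\to0$ or $|y|\to\infty$. Circles, and lines whose two ends behave alike, have intersection number zero. Some component therefore projects to a path from $0$ to $\infty$ in $\mathcal O$. This is condition 2.

Finally, let $m=n$ be even, and let $V$ be a Lyapunov function for $\lambda+h$. At nonzero points outside $\mathcal O$ we have $\lambda-h=-(\lambda+h)$, so $V$ increases strictly along $\lambda-h$. If $\mathcal O$ missed a neighbourhood of $0$, no solution of $\dot y=\lambda-h$ starting away from $0$ could approach $0$. If $\mathcal O$ were bounded, $V$ would never decrease along a solution starting where $V>\sup_{\mathcal O}V$. Both are impossible, so condition 3 holds. ∎

## 5. Linear systems and examples

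**Theorem 5.1.** *Let $(A,B)$ be controllable, with $B\in\mathbb R^{n\times m}$ of rank $m$. The system $\dot x=Ax+Bu$ has no bipolar stabilizer in the following cases:*

* *(a) $m=1$ and $\det(-A)\le0$;*
* *(b) $m$ is odd and $\dim\ker A=m$;*
* *(c) $A=0$.*

*In every other case there is a globally Lipschitz feedback $h$, smooth on $\mathbb R^n_*$, such that both systems $\dot x=Ax\pm Bh(x)$ are globally exponentially stable, with Lyapunov functions satisfying (1.3).*

*Proof.* In controller canonical form, the system is of type (1.2) with $\phi$ linear and $\Gamma$ constant. Write $\lambda(y)=\Lambda y$. Then $\ker A=\ker\Lambda\times\{0\}$, and $\det(-A)=-\Lambda$ if $m=1$. The requirements on $\mathcal O$ in conditions 2 and 3 are each equivalent to $\Lambda\ne0$. Also, $A=0$ if, and only if, $n=m$ and $\Lambda=0$. Hence (a)–(c) are exactly the cases excluded by Theorem 1.2.

In the remaining cases we use the self-similar parts of Theorem 2.2 and Propositions 4.1 and 4.2. If $m=1$, take $\eta=0$ in Proposition 4.1. If $m$ is even and $n>m$, use Proposition 4.2. It remains to find, for $m\ge2$ and $\Lambda\ne0$, a self-similar bipolar stabilizer of $\dot y=\Lambda y+u$ with self-similar Lyapunov functions.

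Suppose first that $\Lambda$ is not a positive multiple of $I$. Then some $e\ne0$ has $\Lambda e\notin\mathbb R_{\ge0}e$. Choose an inner product with $|e|=1$ and $\langle e,\Lambda e\rangle<0$. With $\omega=y/|y|$ and $W=\langle e,\omega\rangle$, put
$$\eta(y):=-c|y|(e-W\omega),\qquad V_\pm(y):=|y|^2\exp(\pm2W). \tag{5.1}$$
Along $\dot y=\Lambda y\pm\eta(y)$ we have
$$\tfrac12\tfrac d{dt}\ln V_\pm=\langle\omega,\Lambda\omega\rangle\pm\langle e-W\omega,\Lambda\omega\rangle-c(1-W^2). \tag{5.2}$$
The factor $1-W^2$ vanishes only at $\omega=e$ and $\omega=-e$, where the right-hand side is negative. By compactness, it is negative everywhere for large $c$.

Now let $\Lambda=aI$ with $a>0$. Choose a skew-symmetric $J\ne0$ with $\exp(J\ln2)=I$. The diffeomorphism $y\mapsto\exp(J\ln|y|)y$ of $\mathbb R^m_*$ preserves norms, commutes with doubling, and carries the field $ay$ to $a(I+J)y$. Apply the previous case to $a(I+J)$, and pull back the feedback and the Lyapunov functions. ∎

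**Corollary 5.2.** *Let $B$ have rank $m$.*

*(i) The system $\dot x=Ax+Bu$ has a bipolar stabilizer if, and only if, it is stabilizable and its controllable part satisfies none of (a)–(c). It then has a globally Lipschitz one that makes both loops globally exponentially stable.*

*(ii) Let $F$ be continuously differentiable with $F(0,0)=0$, and let its linearization $(A,B)$ at the origin satisfy the criterion in (i). Then some Lipschitz feedback $h$ makes both systems $\dot x=F(x,\pm h(x))$ locally exponentially stable.*

*Proof.* Stabilizability is clearly necessary. The reachable subspace is invariant under every feedback, so a bipolar stabilizer restricts to one for the controllable part.

Conversely, apply the feedback of Theorem 5.1 to the controllable part. Add to each of its Lyapunov functions a large multiple of a quadratic Lyapunov function for the uncontrollable part. The resulting $C^1$ functions satisfy (1.3) for the whole system, which proves (i). Statement (ii) follows from (1.3), because $F(x,\pm h(x))=Ax\pm Bh(x)+o(|x|)$. ∎

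Lipschitz continuity cannot in general be improved to differentiability. If $\operatorname{tr}A>0$ and $h$ has derivative $K$ at the origin, then one of the matrices $A\pm BK$ has positive trace, and the corresponding loop is unstable.

**Example 5.3.** Consider
$$\dot y=\begin{pmatrix}-1&2\\-2&3\end{pmatrix}y+u,\qquad h(y)=\frac{12\,y_2}{|y|}\begin{pmatrix}-y_2\\ y_1\end{pmatrix}.$$
Both open-loop eigenvalues equal $1$. The feedback is (5.1) with $e=e_1$ and $c=12$. The right-hand side of (5.2) is
$$-1-8\omega_2^2\pm\omega_2(2-4\omega_1\omega_2)\le-1-8\omega_2^2+4|\omega_2|\le-\tfrac12 .$$
Hence $|y(t)|\le\exp(2-t/2)\,|y(0)|$ under $u=h(y)$, and equally under $u=-h(y)$.

**Example 5.4.** The system $\dot y=y+u$ has a bipolar stabilizer precisely when $m\ge2$. Thus, in every dimension above one, the radial source is the arithmetic mean of two globally exponentially stable Lipschitz vector fields.

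**Example 5.5.** A controllable single-input linear system has a bipolar stabilizer precisely when $A$ is invertible and has an even number of positive real eigenvalues, counted with multiplicity. So $\ddot y=y+u$, with one unstable mode, has none. The system $\ddot y=3\dot y-y+u$, with two, has one.

## 6. Discussion

The question comes from [1], where both polarities succeed because the input nonlinearity of the plant changes sign infinitely often. Other known ways of making polarity irrelevant rely on a controller state or a clock. Nussbaum's controller [11] is dynamic. Funnel controllers for unknown control direction [2, 3] depend on time and are singular at the funnel boundary. Extremum seeking [13] injects a periodic signal. These designs need very little information about the plant, whereas the feedback constructed here is built from a model. On the other hand, it has neither memory nor clock, and Theorem 1.2 identifies the systems (1.2) for which a continuous feedback can dispense with both.

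A bipolar stabilizer is a simultaneous stabilizer of the pair $(f,g)$ and $(f,-g)$. For linear dynamic compensators, the theory of such pairs is classical [14]. The closest work we know on continuous static feedback is that of Ho-Mock-Qai and Dayawansa [8]. They show that a countable family of asymptotically stabilizable systems can be made simultaneously stable, though not asymptotically so, by time-invariant feedback. They obtain asymptotic stability for certain planar pairs, and for other families by time-varying feedback. We know of no earlier classification of the kind given in Theorems 1.2 and 5.1.

Several ingredients are borrowed. Index obstructions to stabilization go back to Krasnosel'skiĭ and Zabreĭko [9] and Brockett [4]. Adding ever faster oscillations one chart at a time is the pattern of convex integration [6], and the correction $\varepsilon Q_\pm$ is the usual one from averaging theory. Feedback that is periodic in a function of the state appears in Drakunov's sliding mode treatment of unknown control directions [5]. The variable $v$ in Proposition 4.1 is the standard reduction to relative degree one.

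Index theory alone does not predict the answer. For even $m$, the necessary condition (4.1) can always be met, by taking $\eta$ radial and larger than $|\lambda|$. Nevertheless $\dot y=u$ has no bipolar stabilizer, because reversing the polarity reverses time. Conditions 3 and 4 describe exactly what removes this second obstruction: arbitrarily small patches of drift accumulating at the origin and at infinity, or a single additional integrator.

## 7. Conclusion

For smooth, globally feedback linearizable systems, and for linear systems, we have determined when a continuous time-invariant state feedback and its negative can both be globally stabilizing. Among controllable linear systems with two or more independent inputs, the dichotomy between negative and positive feedback holds only in the degenerate cases (b) and (c) of Theorem 5.1. For general systems (1.1), Theorem 2.2 reduces the question to the set $E$, but it does not give an explicit test. We have not estimated the spatial frequencies or Lipschitz constants that the general construction requires, nor have we treated persistent perturbations of the nonlinear systems.
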